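\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Oracle Rates without Group Recovery in\\
Distributional Data Response Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density-valued responses often come from a few latent groups whose membership is related to the covariates. Oracle properties in such models are usually derived by recovering every label. This is in general impossible when each subject has its own error curve, and we show that it is not needed. We consider an additive model for $n$ log quantile densities, each observed through $T$ draws. The additive components are identified for every finite number of groups, every dependence of the labels on the covariates and every collection of group-specific error laws, and they can be estimated uniformly at a polynomial rate. Our main result concerns errors with a common unknown law and group functions in convex position. A single estimator then attains the rate $(\log n/n)^{s/(2s+1)}+T^{-\alpha/2}$ uniformly over all label assignments, where $s$ and $\alpha$ measure smoothness in the covariates and in the quantile level. The first term is the minimax rate for known labels, and it is attained even where the groups are not identified. The same rate holds for group-specific error laws under two rank conditions, but it fails for three well separated groups on a line. We also show that the differences between affinely independent group functions can be estimated when membership depends on the covariates, and cannot be estimated otherwise.
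\end{abstract}

\section{Introduction}

In many studies the response recorded for a subject is a probability density, such as a distribution of ages at death, of incomes or of returns. Densities do not form a linear space. \citet{pm16} mapped them into one by the log quantile density (LQD) transformation, and \citet{hmp20} built on it an additive regression model whose components can be estimated at one-dimensional nonparametric rates.

Populations of subjects are rarely homogeneous, and a large literature describes their heterogeneity by finitely many latent groups. See \citet{bm15}, \citet{ssp16}, \citet{vl17} and \citet{c19} for panel data, and \citet{mh17} for cross sections. The central result of this literature is an oracle property: the model can be estimated as accurately as if the groups were known. It is proved by showing that all subjects are classified correctly with probability tending to one.

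\citet{hly21} brought these two lines together. To relate the course of COVID-19 mortality in 149 countries to covariates such as GDP per capita, they proposed the model
\begin{equation}\label{eq:model}
f_i(u)=\Psi(z_i)(u)=m_{k_i}(u)+\sum_{l=1}^p g_l(u,X_{il})+\varepsilon_i(u),
\qquad 1\le i\le n.
\end{equation}
Here $z_i$ is the density of subject $i$, $\Psi$ is the LQD transformation, $k_i\in\{1,\dots,K\}$ is an unobserved label, $m_1,\dots,m_K$ are the group functions, and $\varepsilon_i$ is a centered error curve. Only a sample of size $T$ from each $z_i$ is observed. Their procedure estimates one intercept curve per subject, clusters these curves and refits.

Two features separate \eqref{eq:model} from a panel model. First, the covariates do not vary within a subject, so any change in the $g_l$ can be absorbed by the subjects' intercept curves. In the spline criterion that defines the initial estimator of \citet{hly21}, every regressor attached to a $g_l$ is a linear combination of those attached to the intercepts. The criterion does not separate the two, and we use none of the theorems that rest on it. Nor can the groups be ignored, because a country's group is presumably related to its GDP. Second, the curve $\varepsilon_i$ does not average out as $T$ grows. If the laws of $m_k+\varepsilon_i$ for different $k$ are mutually absolutely continuous, and the groups overlap in the covariate space, then a positive fraction of the subjects is misclassified even when $T=\infty$ and all parameters are known. The label is thus a hidden confounder that cannot be recovered. We ask whether the $g_l$ are identified at all, and whether an oracle property survives.

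Viewed as a mixture of regressions, \eqref{eq:model} has parallel regression functions, covariate-dependent weights and unknown error laws. The results we know of exclude at least one of these features. With unknown error laws, \citet{hy12} and \citet{kl18} obtain identification from regression functions that are not parallel. The latter paper also treats covariate-dependent weights, and its Remark 3.7 notes that its source of identification is lost in the parallel case. \citet{huy12} and \citet{ddn22} use parametric component laws, and \citet{jz26} assume an identifiable mixture family. \citet{hks14} use a covariate that moves the weights but not the components. Work on categorical confounders, such as \citet{mgt18} and \citet{sbs26}, relies on proxies or other auxiliary measurements. Closest in technique is \citet{gr16}, who identify a translation mixture with an unknown error law, and no covariates, from serial dependence of the labels.

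We obtain the following results.
\begin{enumerate}
\item A continuous regression function is always identified up to a constant under a hidden confounder with finitely many values (Theorem \ref{thm:id}). The error laws may differ between groups, and no separation, overlap or genericity condition is needed. In the same generality it can be estimated uniformly at a polynomial rate (Theorem \ref{thm:poly}).
\item If the errors have a common unknown law and the $m_k$ are in convex position, then the $g_l$ can be estimated at the rate available with known labels, uniformly over all label assignments (Theorem \ref{thm:oracle}). This is the main result. For twice differentiable functions it suffices that $T\gtrsim(n/\log n)^{2/5}$. The same rate holds for group-specific error laws under two rank conditions.
\item With a common error law, differences between affinely independent group functions can be estimated when the labels depend on the covariates, and not otherwise (Theorem \ref{thm:groups}). The oracle rate holds uniformly across this change.
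\item Separation cannot replace convex position: the oracle rate fails for three separated groups on a line (Theorem \ref{thm:lower}). Three or more scalars are never in convex position, so a functional response helps in an essential way.
\end{enumerate}

The main proof compares two fits of the data. Their regression functions differ by a continuous function, which passes through a continuum of values unless it is constant. Finitely many groups can imitate only finitely many shifts. We make both statements quantitative at the oracle scale.

Section 2 describes the transformation and its sample version. Section 3 defines the estimator, Section 4 states the results, and Section 5 discusses their limits. The article is theoretical and has no numerical study. All proofs are in the supplementary materials at the end.

\section{Preliminaries}

\subsection{Log Quantile Density Transformation}

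Let $\HH$ be the space of real functions in $L^2[0,1]$ with integral zero, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. For a positive continuous density $z$ on $[0,1]$ with quantile function $Q$, put
\[
\Psi(z)=\log Q'-\int_0^1\log Q'(u)\,du .
\]
Centering removes the constraint $\int Q'=1$ and loses no information. The map $\Psi$ is a bijection onto the continuous members of $\HH$, and $f=\Psi(z)$ is inverted by $Q(u)=\int_0^u e^f/\int_0^1e^f$.

All terms of \eqref{eq:model} are elements of $\HH$. We write $g_l(x)$ for $g_l(\cdot,x)$ and $g(\boldsymbol x)=\sum_l g_l(x_l)$. The law of $m_{k_i}+\varepsilon_i$ in group $k$ is denoted by $\nu_k$. Its characteristic function is $\phi_k(t)=\int e^{\ii\ip ty}\nu_k(dy)$, $t\in\HH$.

\subsection{Log-Spacing Curves}

Like \citet{zm23}, we do not smooth the individual samples. Let $Y_{i(1)}<\dots<Y_{i(T)}$ be the ordered sample from $z_i$, with $Y_{i(0)}=0$ and $Y_{i(T+1)}=1$. Let $\hat f_i\in\HH$ be the centered version of the step function equal to
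\[
\log\{Y_{i(j)}-Y_{i(j-1)}\}\quad\text{on}\quad
I_j=\Big(\frac{j-1}{T+1},\frac{j}{T+1}\Big],\qquad 1\le j\le T+1 .
\]
This curve is not consistent for $f_i$ in norm. Its characteristic function is nevertheless close to that of $f_i$ (Lemma \ref{lem:spacing}), which is all we need.

\section{Identification and estimation methodology}

The estimator looks for a regression function whose residuals, on every simple subset of the covariate space, look like a mixture of the same few laws. Accepting fits through simultaneous residual checks follows \citet{dk01}. Taking the simplest accepted fit follows \citet{d88}. No subject is ever classified.

\begin{algorithm}[H]
\caption{Estimating the additive components without labels}
\begin{algorithmic}[1]
\STATE \textbf{Data:} $(\boldsymbol X_i,Y_{i1},\dots,Y_{iT})$, $1\le i\le n$.
\STATE \textbf{Transformation:} compute the log-spacing curves $\hat f_i$.
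\STATE \textbf{Checks:} for $L=1,2,\dots$, look for a candidate of order $L$ satisfying \eqref{eq:accept}.
\STATE \textbf{Output:} the first such order $\hat K$ and the regression function $\hat g$ of such a candidate.
\end{algorithmic}
\end{algorithm}

\subsection{Test Sets}

Divide $[0,1]$ into $n$ grid intervals of equal length. A \emph{test set} is a product $A=A_1\times\dots\times A_p$ in which each $A_l$ is a nonempty union of grid intervals. Its complexity $J(A)$ is the total number of connected components of $A_1,\dots,A_p$. It is a \emph{box} if $J(A)=p$. We write $|A|$ for its volume and $n_A$ for the number of $\boldsymbol X_i$ in $A$. The unobserved vector of group shares among these subjects is $\pi(A)=(\pi_k(A))_{k\le K}$.

\subsection{Estimation of Additive Components}

For $\beta>0$, let $\ell$ be the largest integer strictly below $\beta$. The H\"older norm $|\cdot|_\beta$ of a real or $\HH$-valued function on $[0,1]$ is the maximum of the supremum norms of its derivatives of orders $0,\dots,\ell$ and the $(\beta-\ell)$-H\"older constant of the last one. Fix $s\ge1$, $0<\alpha\le2$, $M\ge1$ and $\delta>0$, and put $\tau=1/(2M)$. Let $\mathcal G$ be the class of additive functions whose components $g_l:[0,1]\to\HH$ satisfy $|g_l|_s\le M$ and $\int_0^1g_l(x)\,dx=0$.

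A \emph{candidate of order $L$} consists of $\tilde g\in\mathcal G$ and laws $\tilde\nu_1,\dots,\tilde\nu_L$ on $\HH$ with $\int\|y\|^2\tilde\nu_k(dy)\le M^2$. We write $\tilde\phi_k$ for their characteristic functions and $\tilde m_k$ for their means. The candidate is \emph{restricted} if the $\tilde\nu_k$ are translates of one law and each $\tilde m_k$ is at distance at least $\delta$ from the convex hull of the others. Define
\[
\hat\Phi_A(t;\tilde g)=\frac1{n_A}\sum_{\boldsymbol X_i\in A}
e^{\ii\ip{t}{\hat f_i-\tilde g(\boldsymbol X_i)}},
\qquad
\gamma(A)=C_0\bigg\{\sqrt{\frac{J(A)\log n}{n_A}}+T^{-\alpha/2}\bigg\},
\]
where $C_0=C_0(p,\alpha,M)$ is the constant of Lemma \ref{lem:event}. A candidate is \emph{accepted} if, for every test set with $n_A\ge1$, there is a probability vector $\tilde\pi(A)$ such that
\begin{equation}\label{eq:accept}
\sup_{\|t\|\le\tau}\Big|\hat\Phi_A(t;\tilde g)-\sum_{k=1}^L\tilde\pi_k(A)\tilde\phi_k(t)\Big|\le\gamma(A).
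\end{equation}

\subsection{Selection of Number of Groups}

The \emph{unrestricted estimator} is an accepted candidate of smallest order $\hat K$. The \emph{restricted estimator} is defined in the same way from restricted candidates. In either case we denote its ingredients by $\hat g$, $\hat m_k$ and $\hat\pi(A)$, and we put $\hat g=0$ if nothing is accepted. Neither estimator needs a bound on $K$.

Our bounds hold for every choice among the accepted candidates of order $\hat K$. For a measurable choice one may scan a countable set of candidates that is dense in the uniform and Wasserstein metrics. This does not affect the proofs, in which the truth satisfies \eqref{eq:accept} with half the tolerance.

\section{Theoretical Results}

Throughout, $n\ge\max(p,2)$,
\[
r_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+1)},\qquad
\|g\|_*=\max_{l\le p}\ \sup_{0\le x\le1}\|g_l(x)\| .
\]
The loss $\|\hat g-g\|_*$ is thus uniform in the covariate and $L^2$ in the quantile level. The letters $c$ and $C$ denote positive constants depending only on $(K,p,s,\alpha,M,\delta)$. We use the following assumptions.

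\smallskip
(A1) The vectors $\boldsymbol X_1,\dots,\boldsymbol X_n\in[0,1]^p$ are independent, and the average of their laws has a density between $1/M$ and $M$. The labels may be fixed or random, and may depend on all the covariates in any way.

(A2) Given all covariates and labels, the curves $m_{k_i}+\varepsilon_i$ are independent with laws $\nu_{k_i}$, and $\int\|y\|^2\nu_k(dy)\le M^2$. Given also these curves, the $Y_{ij}$ are independent with densities $z_i$.

(A3) We have $g\in\mathcal G$. Given all covariates and labels, the conditional mean of $|f_i|_\alpha^2$ is at most $M^2$.

(A4) The $\nu_k$ are translates of one law, and each $m_k$ is at distance at least $\delta$ from the convex hull of the others.

(A5) (a) For all $c_k\in\RR$ and $b_k\in\HH$,
\[
\sup_{\|t\|\le\tau}\Big|\sum_{k=1}^K(c_k+\ii\ip t{b_k})\phi_k(t)\Big|
\ge\delta\max_k(|c_k|+\|b_k\|).
\]
(b) There are boxes $R_1,\dots,R_K$ of volume at least $\delta$ such that the matrix $\Pi=(\pi_k(R_j))_{j,k}$ has smallest singular value at least $\delta$.

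\begin{rem}\label{rem:assume}
Under (A1), groups may be very small or may occupy disjoint parts of the covariate space. Membership probabilities need not be smooth, additive or bounded below. Conditions (A4) and (A5) are alternatives. The geometric part of (A4) holds for some $\delta$ whenever the $m_k$ are affinely independent, as in the simulation design of \citet{hly21}. Condition (A5)(a) is a first-order identifiability condition in the spirit of \citet{c95}. It holds for some $\delta$ as soon as its left side vanishes only for zero coefficients (Section \ref{sec:main}), for instance for distinct Gaussian laws. Condition (A5)(b) concerns the realized labels. For independent copies of $(\boldsymbol X,k)$ with linearly independent membership probabilities, it holds for some $\delta$ with probability tending to one.
\end{rem}

We begin with identification, which needs neither additivity nor moments.

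\begin{thm}\label{thm:id}
Let $f=g(\boldsymbol X)+\eta\in\HH$, where $\boldsymbol X$ has connected support in $\RR^p$ and $g$ is continuous. Suppose that $\eta$ is independent of $\boldsymbol X$ given some random variable with finitely many values. Then the law of $(\boldsymbol X,f)$ determines $g$ on the support, up to an additive constant.
\end{thm}

Continuity cannot be dropped, since a jump of $g$ cannot be distinguished from a change of group. In the next three theorems, $\mathcal E$ is the event of Lemma \ref{lem:event}. Under (A1)--(A3) it has probability at least $1-1/n$.

\begin{thm}\label{thm:poly}
Assume (A1)--(A3). On $\mathcal E$, the unrestricted estimator satisfies $\hat K\le K$ and
\[
\|\hat g-g\|_*\le C\big\{(\log n/n)^{1/(p+2)}+T^{-\alpha/2}\big\}^{1/K^3}.
\]
\end{thm}

The main theorem removes both $K$ and $p$ from the exponent.

\begin{thm}\label{thm:oracle}
Assume (A1)--(A3). On $\mathcal E$, the bound
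\begin{equation}\label{eq:oracle}
\|\hat g-g\|_*\le C\,(r_n+T^{-\alpha/2})
\end{equation}
holds in each of the following cases.

(i) Condition (A4) holds and $\hat g$ is the restricted estimator.

(ii) Condition (A5) holds and $\hat g$ is the unrestricted estimator. In this case also $\hat K=K$ when $\min(n,T)\ge C$.
\end{thm}

\begin{rem}
Part (i) places no condition on the labels. For $s=\alpha=2$ the rate is $(\log n/n)^{2/5}+T^{-1}$. The proof covers every accepted restricted candidate of order at most $K$. Hence, given an upper bound on $K$, these candidates form a confidence set for $g$ with uniform coverage $1-1/n$ and diameter of the order \eqref{eq:oracle}. If the $f_i$ are observed directly, all results hold without the terms in $T$, for responses in any separable Hilbert space.
\end{rem}

We next turn to the groups themselves. Write $\Omega=[0,1]^p$.

\begin{thm}\label{thm:groups}
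Assume (A1)--(A4) and $K\ge2$.

(i) Suppose that the pairs $(\boldsymbol X_i,k_i)$ are independent and identically distributed, with $k_i$ independent of $\boldsymbol X_i$. Then the data have the same law as under a one-group model satisfying (A1)--(A4).

(ii) Suppose that each $m_k$ is at distance at least $\delta$ from the affine hull of the others, that $\min_k\pi_k(\Omega)\ge\delta$, and that $\|\pi(R)-\pi(\Omega)\|\ge\delta$ for some box $R$ with $|R|\ge\delta$. If $\min(n,T)\ge C$, then on $\mathcal E$ the restricted estimator has $\hat K=K$ and, after relabeling,
\[
\max_{j,k}\|(\hat m_j-\hat m_k)-(m_j-m_k)\|+\|\hat\pi(\Omega)-\pi(\Omega)\|
\le C\,(r_n+T^{-\alpha/2}).
\]
\end{thm}

The last theorem shows that $r_n$ is optimal and that the geometry of the groups matters.

\begin{thm}\label{thm:lower}
Let $M$ exceed a suitable absolute constant, let $n$ be large, and let the $f_i$ be observed. In each of the following classes of models satisfying (A1)--(A3), every estimator has $P(\|\hat g-g\|_*\ge c\rho_n)\ge1/4$ under some member of the class.

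(i) The labels, group functions and Gaussian error law are known. Here $\rho_n=r_n$.

(ii) There are at most three groups, the errors have a common unknown law, and the $m_k$ lie on a line at mutual distances at least one. Here $\rho_n=n^{-3s/(8s+3)}$.

(iii) There are $K$ groups with a known Gaussian error law and no separation. Here $\rho_n=n^{-s/\{(4K-2)s+1\}}$.
\end{thm}

Part (i) is the classical bound of \citet{s82}. The rate in (ii) is polynomially slower than $r_n$ for every $s$. Part (iii) adapts the moment matching of \citet{hk18} and \citet{wy20}. It shows that the exponent in Theorem \ref{thm:poly} must tend to zero as $K$ grows.

\section{Discussion}

In model \eqref{eq:model}, estimating the covariate effects and learning the groups are different problems. The effects are always identified. Under (A4) they can be estimated at the oracle rate whether the groups are recoverable, only identified, or not identified. Dependence between labels and covariates, which biases ordinary additive regression, is also what makes the group functions estimable.

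Several questions remain open. The estimator is defined by a nonconvex feasibility problem with exponentially many constraints, and we do not give a polynomial-time algorithm. It uses $s$, $\alpha$, $M$ and, in the restricted form, $\delta$. The constant in \eqref{eq:oracle} comes from a compactness argument, so we obtain the oracle rate but neither the oracle constant nor a limit distribution. We do not claim that the term $T^{-\alpha/2}$ is optimal. Finally, the exponents in Theorems \ref{thm:poly} and \ref{thm:lower}(iii) do not match.

\appendix
\section{Supplementary Materials}

\subsection{Stochastic Bounds}

\begin{lem}\label{lem:spacing}
Fix $f\in\HH$ with $|f|_\alpha<\infty$, and compute $\hat f$ from $T$ draws from $\Psi^{-1}(f)$. Then $E\|\hat f\|^2\le C(1+|f|_\alpha^2)$, and for $\|t\|\le1$,
\[
|Ee^{\ii\ip t{\hat f}}-e^{\ii\ip tf}|\le C(1+|f|_\alpha^2)T^{-\alpha/2}.
\]
\end{lem}

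\begin{proof}
Write $Y_{(j)}=Q(U_{(j)})$ with uniform order statistics $U_{(j)}$. Their spacings can be represented as $E_j/\sum_rE_r$ with independent standard exponential variables $E_j$ \citep{p65}. By the mean value theorem there are $\xi_j\in[U_{(j-1)},U_{(j)}]$ such that $\log(Y_{(j)}-Y_{(j-1)})$ equals $f(\xi_j)+\log E_j$ plus a term free of $j$. Centering removes that term, and the first bound follows. Since $\int t=0$,
\[
W:=\ip t{\hat f-f}=\sum_j\int_{I_j}t(u)\{f(\xi_j)-f(u)\}\,du+\sum_j\log E_j\int_{I_j}t(u)\,du .
\]
The second sum has mean zero and variance at most $C/T$. We have $EU_{(j)}=j/(T+1)$ and $\operatorname{Var}U_{(j)}\le1/T$. Hence, for $u\in I_j$, $|E\xi_j-u|\le1/T$ and $E(\xi_j-u)^2\le C/T$. The H\"older condition, with a first-order expansion when $\alpha>1$, gives
\[
|Ef(\xi_j)-f(u)|\le C|f|_\alpha T^{-\alpha/2},\qquad
E\{f(\xi_j)-f(u)\}^2\le C|f|_\alpha^2T^{-\min(\alpha,1)}.
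\]
Now use $|Ee^{\ii W}-1|\le|EW|+EW^2/2$ and $\min(\alpha,1)\ge\alpha/2$.
\end{proof}

\begin{lem}\label{lem:event}
Assume (A1)--(A3), and let $C_0=C_0(p,\alpha,M)$ be large enough. There is an event $\mathcal E$ of probability at least $1-1/n$ on which every test set satisfies
\begin{equation}\label{eq:count}
cn|A|-CJ(A)\log n\le n_A\le C\{n|A|+J(A)\log n\},
\end{equation}
and, if $n_A\ge1$,
\begin{equation}\label{eq:dev}
\sup_{\tilde g\in\mathcal G}\sup_{\|t\|\le\tau}
\Big|\hat\Phi_A(t;\tilde g)-\frac1{n_A}\sum_{\boldsymbol X_i\in A}
e^{\ii\ip t{(g-\tilde g)(\boldsymbol X_i)}}\phi_{k_i}(t)\Big|\le\frac{\gamma(A)}2 .
\end{equation}
\end{lem}

\begin{proof}
There are at most $(pn^2)^J\le n^{3J}$ test sets of complexity $J$. It therefore suffices to show that, for a fixed $A$, each display fails with probability at most $n^{-6J(A)}$. For \eqref{eq:count} this is Bernstein's inequality.

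For \eqref{eq:dev}, condition on the covariates and labels. By Lemma \ref{lem:spacing}, the mean of $\hat\Phi_A$ is within $CT^{-\alpha/2}$ of the average in \eqref{eq:dev}. Let $\sigma_i$ be independent random signs. Apply symmetrization and the contraction inequality \citep[Theorem 4.12]{lt91} to the sine and to the cosine minus one. This gives
\[
n_A\,E\sup_{t,\tilde g}|\hat\Phi_A-E\hat\Phi_A|
\le CE\Big\|\sum_{\boldsymbol X_i\in A}\sigma_i\hat f_i\Big\|
+C\sum_lE\sup_w\Big|\sum_{\boldsymbol X_i\in A}\sigma_iw(X_{il})\Big|,
\]
where $w$ ranges over the real 1-Lipschitz functions bounded by one. The first expectation is at most $C\sqrt{n_A}$ by Lemma \ref{lem:spacing}. Each of the others is at most $2\sqrt{n_A}$, because $w(x)=w(0)+\int_0^1w'(v)1(v<x)\,dv$. Changing one $\hat f_i$ changes $\sup|\hat\Phi_A-E\hat\Phi_A|$ by at most $2/n_A$, so McDiarmid's inequality completes the proof.
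\end{proof}

On $\mathcal E$ the true model is accepted. Thus $\hat K\le K$ for the unrestricted estimator, and under (A4) also for the restricted one. For any accepted candidate, put
\[
D=g-\tilde g=\sum_lD_l,\qquad \Delta=\|D\|_*\le2M .
\]
By \eqref{eq:accept} and \eqref{eq:dev}, on $\mathcal E$,
\begin{equation}\label{eq:basic}
\sup_{\|t\|\le\tau}\Big|\frac1{n_A}\sum_{\boldsymbol X_i\in A}e^{\ii\ip t{D(\boldsymbol X_i)}}\phi_{k_i}(t)
-\sum_k\tilde\pi_k(A)\tilde\phi_k(t)\Big|\le2\gamma(A).
\end{equation}
Our upper bounds are deterministic consequences of \eqref{eq:count} and \eqref{eq:basic}. The choice of $\tau$ ensures that $|\phi_k(t)-1|\le1/2$ for $\|t\|\le\tau$. We always denote by $e$ a unit vector such that $\ip e{D_l(x)}=\Delta$ for some $l$ and $x$.

\subsection{Proofs of Theorems \ref{thm:id} and \ref{thm:poly}}

The next lemma shows that an exponential kernel is not close to a quotient of two kernels of low rank. Qualitative statements of this kind occur in K\"ahler geometry \citep{cdy17}. The row scaling in the proof is a two-matrix version of that of \citet{f02}.

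\begin{lem}\label{lem:rank}
Let $N=K^2$, let $0<\theta\le1$ and $\epsilon>0$, and let $P,\tilde P$ be real $(N+1)\times K$ matrices with rows indexed by $0,\dots,N$. Suppose that for each $|\omega|\le\theta$ there are $v,\tilde v\in\mathbb C^K$, with entries of modulus at most one, such that
\[
|(Pv)_j|\ge\tfrac12,\qquad |e^{\ii j\omega}(Pv)_j-(\tilde P\tilde v)_j|\le\epsilon,\qquad 0\le j\le N.
\]
Then $\theta^{K^3}\le C_K\epsilon$, where $C_K$ depends only on $K$.
\end{lem}

\begin{proof}
After an arbitrarily small perturbation, all $K\times K$ minors of both matrices are nonzero, and the hypotheses hold with $1/3$ and $2\epsilon$ in place of $1/2$ and $\epsilon$. Let $S_x=\operatorname{diag}(e^{x_j/2})$, and consider
\[
\log\det(P^\top S_x^2P)+\log\det(\tilde P^\top S_x^2\tilde P)
\quad\text{on the hyperplane }\textstyle\sum_jx_j=0 .
\]
By the Cauchy--Binet formula, each term is at least a constant plus the sum of the $K$ largest $x_j$. Since $K<N+1$, the function is coercive and has a minimizer $x$.

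Let the columns of $O$ and $\tilde O$ be orthonormal bases of the column spaces of $S_xP$ and $S_x\tilde P$. Let $\ell_j$ and $\tilde\ell_j$ be the squared norms of their $j$th rows. The $j$th partial derivative of the function is $\ell_j+\tilde\ell_j$. At the minimizer it does not depend on $j$, so it equals $2K/(N+1)$.

Put $Z(\omega)=\tilde O^\top\operatorname{diag}(e^{\ii j\omega})O$ and $q(\omega)=\det(I-Z^*Z)$. Then $q$ is a trigonometric polynomial of degree at most $KN=K^3$. The eigenvalues of $Z^*Z$ lie in $[0,1]$, so $q\ge1-\|Z\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. By Parseval's identity,
\[
\frac1{2\pi}\int_0^{2\pi}\|Z(\omega)\|_F^2\,d\omega=\sum_j\ell_j\tilde\ell_j\le\frac{K^2}{N+1}=1-\frac1{N+1}.
\]
Hence $\max q\ge1/(N+1)$.

For $|\omega|\le\theta$, let $w=\operatorname{diag}(e^{\ii j\omega})S_xPv$. Coordinatewise, $|w_j-(S_x\tilde P\tilde v)_j|\le6\epsilon|w_j|$. So $w$ is within $6\epsilon\|w\|$ of the complex column space of $\tilde O$. The least eigenvalue of $I-Z^*Z$ is therefore at most $36\epsilon^2$, and so is $q(\omega)$. Lagrange interpolation at $2K^3+1$ equally spaced points of $[-\theta,\theta]$ gives $\max q\le C_K\theta^{-2K^3}\epsilon^2$. Comparing the two bounds on $\max q$ proves the lemma.
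\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Take two representations of the same law, with functions $g$ and $\tilde g$. By repeating components, we may assume that both have $K$ groups. Suppose that $d=\ip e{g-\tilde g}$ is not constant on the support for some unit vector $e$. Its range is then an interval. So there are $0<\kappa\le1$ and support points $\boldsymbol x^0,\dots,\boldsymbol x^N$ with $d(\boldsymbol x^j)=d(\boldsymbol x^0)+j\kappa$. Choose $0<\tau_0\le1$ so that $|\phi_k(ye)-1|\le1/2$ for all $k$ and all real $|y|\le\tau_0$.

Fix $\epsilon>0$, and let $A_j$ be a neighborhood of $\boldsymbol x^j$ on which $|d-d(\boldsymbol x^j)|\le\epsilon$. Let the $j$th rows of $P$ and $\tilde P$ be the membership probabilities given $\boldsymbol X\in A_j$ in the two representations. Computing $E[e^{\ii y\ip e{f-\tilde g(\boldsymbol X)}}\mid\boldsymbol X\in A_j]$ in both gives
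\begin{equation}\label{eq:two}
\Big|e^{\ii yd(\boldsymbol x^j)}\sum_kP_{jk}\phi_k(ye)-\sum_k\tilde P_{jk}\tilde\phi_k(ye)\Big|\le\epsilon,
\qquad |y|\le\tau_0 .
\end{equation}
Apply Lemma \ref{lem:rank} with $\omega=y\kappa$, $v_k=e^{\ii yd(\boldsymbol x^0)}\phi_k(ye)$ and $\tilde v_k=\tilde\phi_k(ye)$. It gives $(\tau_0\kappa)^{K^3}\le C_K\epsilon$, which is false for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Consider any accepted candidate of order at most $K$. Since $\Delta\le2M$, we may assume that $n$ is large. Each $D_l$ integrates to zero, so the range of $d=\ip eD$ contains an interval of length $\Delta$. Choose points $\boldsymbol x^j$ as above, with $\kappa=\Delta/N$. Let $A_j$ be a box containing $\boldsymbol x^j$ with sides of order $b=(\log n/n)^{1/(p+2)}$. By \eqref{eq:count}, $\gamma(A_j)\le C(b+T^{-\alpha/2})$. Since $D$ is Lipschitz, \eqref{eq:basic} gives \eqref{eq:two} with $P_{jk}=\pi_k(A_j)$, $\tau_0=\tau$ and $\epsilon=C(b+T^{-\alpha/2})$. Apply Lemma \ref{lem:rank} with $\theta=\tau\Delta/N\le1$.
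\end{proof}

\subsection{Two Lemmas for the Oracle Rate}

The first lemma says that an additive function much larger than $r_n$ takes many values that the test sets can detect. Consider a sequence of designs satisfying \eqref{eq:count}, with $n\to\infty$. For a fixed $d$, let $D=\sum_lD_l$ be a sequence of $\RR^d$-valued additive functions with $\int D_l=0$ and $|D_l|_s\le2M$, and let $\Delta=\|D\|_*$. Call $a\in\RR^d$ \emph{visible} along a subsequence if there are test sets $A=A_n$ with $n_A\ge1$ such that
\begin{equation}\label{eq:visible}
\frac{J(A)\log n}{n_A}=o(\Delta^2),\qquad
\frac1{n_A}\sum_{\boldsymbol X_i\in A}\Big\|\frac{D(\boldsymbol X_i)}\Delta-a\Big\|\to0 .
\end{equation}
A visible point stays visible along further subsequences.

\begin{lem}\label{lem:visible}
If $\Delta/r_n\to\infty$, then for every integer $q$ some subsequence has $q$ distinct visible points.
\end{lem}

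\begin{proof}
In this proof, constants may depend on the sequence. Let $h=(\log n/n)^{1/(2s+1)}$, so that $h^s=r_n$ and $\log n/(nh)=r_n^2$. Partition $[0,1]$ into \emph{cells}, which are intervals made of grid intervals and have lengths in $[h,3h]$. By the Landau--Kolmogorov inequality, $D_l$ has Lipschitz constant at most $C\Delta^{1-1/s}$. So $D_l/\Delta$ varies by at most $C(r_n/\Delta)^{1/s}=o(1)$ over two adjacent cells.

Let $v_l$ be the step function that equals, on each cell, the value of $D_l/\Delta$ at its midpoint. It takes values in the unit ball, is uniformly within $o(1)$ of $D_l/\Delta$, and has jumps of size $o(1)$. Pass to a subsequence along which the law of each $v_l$ under Lebesgue measure converges weakly to some $\lambda_l$.

\emph{Step 1: a criterion.} Let $B=\prod_lB_l$ be a product of unions of cells, and let $b_1,\dots,b_p\in\RR^d$. Suppose that
\begin{equation}\label{eq:crit}
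\frac{J(B)\log n}{n|B|}=o(\Delta^2),\qquad |B|\ge ch,\qquad
|\{x\in B_l:\|v_l(x)-b_l\|>\kappa\}|=o(|B_l|)
\end{equation}
for each $l$ and each $\kappa>0$. We claim that $\sum_lb_l$ is visible. The first condition and \eqref{eq:count} give $n_B\ge cn|B|$, and hence the first part of \eqref{eq:visible}. The subset $B'$ of $B$ where $\|v_l-b_l\|>\kappa$ is empty or is a test set of complexity at most $p/h$. Since $\log n/(nh^2)=h^{2s-1}\to0$,
\[
n_{B'}\le C(n|B'|+h^{-1}\log n)=o(n|B|).
\]
As the $v_l$ are bounded, the second part of \eqref{eq:visible} follows.

\emph{Step 2: points of the supports.} Take $a_l\in\operatorname{supp}\lambda_l$ and $B_l=\{\|v_l-a_l\|<\eta\}$. For fixed $\eta>0$ we have $\liminf|B|>0$ and $J(B)\le p/h$, so $J(B)\log n/(n|B|)=O(r_n^2)$. If $\eta\to0$ slowly enough, \eqref{eq:crit} holds and $\sum_la_l$ is visible. This proves the lemma when some $\lambda_l$ has infinite support.

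\emph{Step 3: transitions.} Suppose now that all supports are finite, and fix an atom $a_l$ of each $\lambda_l$. Choose $0<\rho<1/5$ so that no other atom of $\lambda_l$ is within $3\rho$ of $a_l$. A \emph{run} is a maximal string of consecutive cells with $\|v_l-a_l\|\le2\rho$ that contains a cell with $\|v_l-a_l\|\le\rho$. Let $A_l$ be the union of the runs and $J_l$ their number. By weak convergence, $|A_l|\to\lambda_l(\{a_l\})>0$, and the pair $(A_l,a_l)$ satisfies the last condition in \eqref{eq:crit}.

If $A_l=[0,1]$, then $\sup\|v_l\|\le4\rho+o(1)$, because $v_l$ has mean $o(1)$. Since $\max_l\sup\|v_l\|\to1$, some $A_l$ is a proper subset of $[0,1]$. Among such indices choose one with the largest $J_l$. Along a subsequence we may call it $l=1$. Then $J_l\le J_1$ for every $l$, because $J_l=1$ when $A_l=[0,1]$.

Fix $\rho'\in(\rho,2\rho)$. Each run of $A_1$ is adjacent to a cell with $\|v_1-a_1\|>2\rho$. It therefore contains a cell with $\|v_1-a_1\|=\rho'+o(1)$, uniformly over runs. Select one such cell in each run. Cover the unit ball by $C\eta^{-d}$ balls of radius $\eta=(r_n/\Delta)^{1/d}$. One of them contains the values of at least $c\eta^dJ_1$ selected cells. Let $B_1$ be the union of these cells. Along a subsequence, the center of that ball converges to a point $b_1$ with $\|b_1-a_1\|=\rho'$.

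For $B=B_1\times A_2\times\dots\times A_p$ we have $J(B)\le pJ_1$ and $|B|\ge ch\max(1,\eta^dJ_1)$. The number of runs cancels:
\[
\frac{J(B)\log n}{n|B|}\le C\eta^{-d}r_n^2=Cr_n\Delta=o(\Delta^2).
\]
By Step 1, $b_1+\sum_{l\ge2}a_l$ is visible. It lies at distance $\rho'$ from $\sum_la_l$. Repeating this for $q$ different values of $\rho'$ completes the proof.
\end{proof}

The second lemma says that groups in convex position can imitate only finitely many shifts, with a Lipschitz bound that is uniform in the weights. For a finite measure $\mu$ on $\RR^d$ write $F_\mu(t)=\int e^{\ii\ip ty}\mu(dy)$. Reading a frequency off the logarithm of an exponential sum with a dominant term goes back to the theory of mean motions \citep{jt45}.

\begin{lem}\label{lem:shift}
Let $\mathcal M,\tilde{\mathcal M}\subset\RR^d$ each have at most $K$ points, all of norm at most $M$. Suppose that each point is at distance at least $\delta$ from the convex hull of the other points of its set. Let $\mu_0,\mu_1$ be probability measures on $\mathcal M$, and $\tilde\mu_0,\tilde\mu_1$ probability measures on $\tilde{\mathcal M}$. If $\|a\|\le4pM$ and
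\[
\sup_{\|t\|\le\tau}\big|e^{\ii\ip ta}F_{\mu_1}(t)F_{\tilde\mu_0}(t)-F_{\mu_0}(t)F_{\tilde\mu_1}(t)\big|\le\epsilon,
\]
then $a$ is within $C\epsilon$ of the set $\mathcal S=(\mathcal M-\mathcal M)+(\tilde{\mathcal M}-\tilde{\mathcal M})$, which has at most $K^4$ points. Here $C$ may also depend on $d$.
\end{lem}

\begin{proof}
For $\zeta\in\mathbb C^d$ let $L_\mu(\zeta)=\int e^{\zeta^\top y}\mu(dy)$, and put
\[
\Lambda(\zeta)=e^{\zeta^\top a}L_{\mu_1}(\zeta)L_{\tilde\mu_0}(\zeta)-L_{\mu_0}(\zeta)L_{\tilde\mu_1}(\zeta).
\]
This is an exponential sum with at most $N_0=2K^2$ terms and bounded real frequencies.

\emph{Step 1: a bounded tilt makes one atom dominant.} There is a unit vector $v$ with $|\ip v{y-y'}|\ge c$ for all distinct $y,y'$ in the same set, since a uniformly random direction has this property with positive probability. Tilt the four measures by $e^{x\ip vy}$, $x\in\RR$. For two atoms of the same measure, the ratio of the tilted masses lies between $1/(3K)$ and $3K$ only for $x$ in an interval of length at most $C$. There are at most $2K^2$ such intervals, so some $|x|\le C$ avoids them all. Put $\lambda=xv$. Each of the four measures $\mu$ then has an atom $y_\mu$ such that
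\begin{equation}\label{eq:dominant}
L_\mu(\lambda+\ii t)=c_\mu e^{\ii\ip t{y_\mu}}\{1+F_{\varrho_\mu}(t)\},\qquad c\le c_\mu\le C .
\end{equation}
Here $\varrho_\mu$ is a positive measure of mass at most $1/3$, carried by the differences between the other atoms and $y_\mu$.

\emph{Step 2: $\Lambda$ is small after the tilt.} In each coordinate, $\Lambda$ solves a monic linear differential equation of order $N_0$ with bounded constant coefficients. The solutions of all such equations with initial data of norm one form a compact family of nonzero entire functions. Hence the supremum of any solution over a fixed disc is at most $C$ times its supremum over the segment $\ii[-\tau/\sqrt d,\tau/\sqrt d]$. Applying this to one coordinate at a time gives $|\Lambda|\le C\epsilon$ on any fixed polydisc.

For a real unit vector $w$, let $p_0(x)=\Lambda(\lambda+\ii xw)$. There are bounded real numbers $\omega_1,\dots,\omega_{N_0}$ such that the functions $p_j=p_{j-1}'-\ii\omega_jp_{j-1}$ end with $p_{N_0}=0$. Cauchy's estimates give $|p_j(0)|\le C\epsilon$. Also $|p_{j-1}(x)|\le|p_{j-1}(0)|+\int_0^x|p_j|$ for $x\ge0$. By downward induction,
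\begin{equation}\label{eq:growth}
|\Lambda(\lambda+\ii t)|\le C\epsilon(1+\|t\|)^{N_0},\qquad t\in\RR^d .
\end{equation}

\emph{Step 3: the logarithm has no frequencies near zero.} The measure $\varrho_\mu$ is carried by a convex set $\Gamma$ at distance at least $\delta$ from the origin. Its $r$th convolution power is carried by $r\Gamma$. Thus $\log(1+F_{\varrho_\mu})$ is the Fourier transform of $\sum_{r\ge1}(-1)^{r-1}\varrho_\mu^{*r}/r$. This signed measure has total variation at most $\log(3/2)$ and vanishes on the open ball of radius $\delta$.

Let $R(t)$ be the quotient of the first product in $\Lambda(\lambda+\ii t)$ by the second. By \eqref{eq:dominant}, $R=e^H$ with
\[
H(t)=\beta+\ii\ip tb+F_\sigma(t),\qquad
b=a+y_{\mu_1}+y_{\tilde\mu_0}-y_{\mu_0}-y_{\tilde\mu_1}.
\]
Here $\beta$ is real and bounded, and $\sigma$ is a real signed measure of bounded total variation that vanishes on the same ball.

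By \eqref{eq:dominant} and \eqref{eq:growth}, $|R(t)-1|\le C\epsilon(1+\|t\|)^{N_0}$. Where this bound is at most $1/2$, $H$ is the principal logarithm of $R$, because $H$ is continuous and $H(0)$ is real. There $|H|\le2|R-1|$. Elsewhere we use $|H(t)|\le C(1+\|t\|)$. In both cases
\[
|H(t)|\le C\epsilon(1+\|t\|)^{N_0+1}.
\]
Assume $b\ne0$. Let $\chi$ be a fixed smooth function that is supported in the open ball of radius $\delta$ and equals one near the origin. Write $\psi(y)=\chi(y)\ip yb/\|b\|$ as $\int e^{\ii\ip ty}\check\psi(t)\,dt$, where $\check\psi$ is a Schwartz function with bounded seminorms. Then
\[
\int H\check\psi=\beta\psi(0)+\ip b{\nabla\psi(0)}+\int\psi\,d\sigma=\|b\| .
\]
Hence $\|b\|\le C\epsilon$. Since $a-b\in\mathcal S$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{sec:main}

Suppose that no constant works in \eqref{eq:oracle}. Then there is a sequence of models, outcomes in $\mathcal E$, and accepted candidates of order at most $K$, along which
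\[
\Delta/(r_n+T^{-\alpha/2})\to\infty .
\]
Since $\Delta\le2M$, both $n$ and $T$ tend to infinity. Any sets satisfying \eqref{eq:visible} have $\gamma(A)=o(\Delta)$.

\emph{Part (i).} Let $V\subset\HH$ be a subspace of dimension $d=2K+1$ containing $e$, the $m_k$ and the $\tilde m_k$. Identify it isometrically with $\RR^d$. The projection of $D$ on $V$ still has norm $\Delta$. By Lemma \ref{lem:visible} it has, along a subsequence, distinct visible points $a^0,\dots,a^{K^4}$, with test sets $A^0,\dots,A^{K^4}$.

Let $\mu_j$ put mass $\pi_k(A^j)$ at $m_k$, and let $\tilde\mu_j$ put mass $\tilde\pi_k(A^j)$ at $\tilde m_k$. Let $\phi$ and $\tilde\phi$ be the characteristic functions of the true and the candidate error law. By \eqref{eq:basic} and \eqref{eq:visible}, uniformly over $t\in V$ with $\|t\|\le\tau$,
\[
e^{\ii\Delta\ip t{a^j}}\phi(t)F_{\mu_j}(t)=\tilde\phi(t)F_{\tilde\mu_j}(t)+o(\Delta).
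\]
We eliminate the error laws by cross-multiplication, as in \citet{gr16}. Multiply equation $j$ by $F_{\tilde\mu_0}$ and equation $0$ by $F_{\tilde\mu_j}$, and subtract. Since $|\phi|=|\phi_1|\ge1/2$,
\[
e^{\ii\Delta\ip t{a^j-a^0}}F_{\mu_j}(t)F_{\tilde\mu_0}(t)-F_{\mu_0}(t)F_{\tilde\mu_j}(t)=o(\Delta).
\]
By Lemma \ref{lem:shift}, each of the $K^4+1$ fixed and distinct points $a^j-a^0$ is within $o(1)$ of $\mathcal S/\Delta$. That set has at most $K^4$ elements, which is a contradiction.

\emph{Part (ii).} By Theorem \ref{thm:poly}, $\Delta\to0$. For a test set $A$ define
\[
\beta_k(A)=\frac1{n_A}\sum_{\boldsymbol X_i\in A,\ k_i=k}\frac{D(\boldsymbol X_i)}\Delta .
\]
If $\gamma(A)=o(\Delta)$, then expanding the exponential in \eqref{eq:basic} gives
\begin{equation}\label{eq:linear}
\sum_k\{\pi_k(A)+\ii\Delta\ip t{\beta_k(A)}\}\phi_k(t)=\sum_k\tilde\pi_k(A)\tilde\phi_k(t)+o(\Delta)
\end{equation}
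uniformly over $\|t\|\le\tau$. This applies to the boxes $R_j$. Let $B$ be the bounded matrix with entries $B_{jk}=\ip e{\beta_k(R_j)}$. Pass to a subsequence along which $B\to B_\infty$ and $\Pi\to\Pi_\infty$. By (A5)(b), $\Pi_\infty$ is invertible.

Let $a$ be a visible point of the real function $\ip eD$, with test sets $A$. The $K+1$ probability vectors $\tilde\pi(A),\tilde\pi(R_1),\dots,\tilde\pi(R_K)$ are linearly dependent. Thus $w_0\tilde\pi(A)=\sum_jw_j\tilde\pi(R_j)$ for a unit vector $w\in\RR^K$, with $w_0=\sum_jw_j$. Take the same combination of the equations \eqref{eq:linear}. The candidate's laws cancel, and (A5)(a) gives
\[
w_0\pi(A)=\Pi^\top w+o(1),\qquad w_0\beta_k(A)=\sum_jw_j\beta_k(R_j)+o(1).
\]
By visibility, $\ip e{\beta_k(A)}=a\pi_k(A)+o(1)$. Hence $(a\Pi-B)^\top w\to0$, and so $\det(a\Pi_\infty-B_\infty)=0$. This equation has at most $K$ roots. Lemma \ref{lem:visible} provides $K+1$ visible points, which is a contradiction.

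Finally, suppose that $\hat K<K$ along a sequence with $n,T\to\infty$. Then $\sum_jw_j\hat\pi(R_j)=0$ for some unit vector $w$. Since $\Delta\to0$ and $\gamma(R_j)\to0$, \eqref{eq:basic} and (A5)(a) give $\Pi^\top w\to0$. This contradicts (A5)(b). \qed

\medskip
We also verify the claim about (A5)(a) in Remark \ref{rem:assume}. Suppose that its left side vanishes only for zero coefficients, but tends to zero along a sequence with $\max_k(|c_k|+\|b_k\|)=1$. Along a subsequence, the $c_k$ and the $\ip{b_j}{b_k}$ converge and the $b_k$ converge weakly. By hypothesis the limits of the $c_k$ and the $b_k$ are zero, so $\|b_j\|\to1$ for some $j$. For $\|t_0\|<\tau$, insert $t=t_0+(\tau-\|t_0\|)b_j$. Dominated convergence gives $\phi_k(t)\to\phi_k(t_0)$. Hence $\sum_k\lim\ip{b_j}{b_k}\,\phi_k(t_0)=0$ for all such $t_0$, contrary to the hypothesis.

\subsection{Proof of Theorem \ref{thm:groups}}

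For (i), take a single group with law $\sum_kP(k_1=k)\nu_k$. We prove (ii) in two steps. The first is an analogue of the identification theorem of \citet{gr16}, with covariates in place of serial dependence.

\emph{Step 1: the exact equation.} Let $\mu_0\ne\mu_1$ be probability measures on an affinely independent set $\{m_1,\dots,m_K\}$, with $\mu_0$ of full support. Let $\tilde\mu_0,\tilde\mu_1$ be probability measures on a common set of at most $K$ points, and suppose that $\mu_1*\tilde\mu_0=\mu_0*\tilde\mu_1$. We claim that $(\tilde\mu_0,\tilde\mu_1)$ is a translate of $(\mu_0,\mu_1)$.

Translate so that $m_1=0$. The finitely supported signed measures on the lattice generated by $m_2,\dots,m_K$ form, under convolution, a ring of Laurent polynomials in $K-1$ variables. This is a unique factorization domain. In it $\mu_0$ is a polynomial of degree one with at least two terms, and is therefore prime.

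For nonzero finitely supported signed measures, the convex hull of the support of a convolution is the sum of the two convex hulls. So a multiple of $\mu_0$ carried by $\{m_1,\dots,m_K\}$ is a scalar multiple of $\mu_0$. In particular, $\mu_0$ does not divide $\mu_1$.

Splitting the equation over the cosets of the lattice now shows that $\tilde\mu_0=\mu_0*\varrho$ for a finitely supported $\varrho$. Cancelling $\mu_0$ gives $\tilde\mu_1=\mu_1*\varrho\ne\tilde\mu_0$. The support of $\tilde\mu_0$ has affine dimension at least $K-1$, so it consists of $K$ affinely independent points. We may therefore exchange the roles of the two pairs, and $\tilde\mu_0$ divides $\mu_0$. Comparing convex hulls shows that $\varrho$ is a point mass, as claimed.

\emph{Step 2: stability.} Put $\epsilon=r_n+T^{-\alpha/2}$. Let $\mu_0$ and $\mu_1$ have weights $\pi_0=\pi(\Omega)$ and $\pi_1=\pi(R)$ at the $m_k$. Define $\tilde\mu_0$ and $\tilde\mu_1$ in the same way from the estimator. Theorem \ref{thm:oracle}(i), \eqref{eq:basic} and cross-multiplication give
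\begin{equation}\label{eq:cross}
\sup_{\|t\|\le\tau}|F_{\mu_1}F_{\tilde\mu_0}-F_{\mu_0}F_{\tilde\mu_1}|\le C\epsilon .
\end{equation}
Suppose that (ii) fails for every constant. Then there is a sequence with $\epsilon\to0$ along which either $\hat K<K$, or the error divided by $\epsilon$ tends to infinity. Embed the span of all atoms isometrically in $\RR^{2K}$, and pass to a subsequence along which atoms and weights converge. By analyticity, the limits satisfy the equation of Step 1. Hence $\hat K=K$ eventually.

Relabel the $\hat m_k$ and translate them so that $\hat m_1=m_1$. This does not affect \eqref{eq:cross}. Let $\vartheta$ be the vector of all differences between estimated and true atoms and weights. Then $\vartheta\to0$ by Step 1, while $\|\vartheta\|/\epsilon\to\infty$. Along a subsequence, $\vartheta/\|\vartheta\|$ has a nonzero limit $(\dot m,\dot\pi_0,\dot\pi_1)$. Dividing \eqref{eq:cross} by $\|\vartheta\|$ gives, for the limiting parameters,
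\[
F_{\mu_1}\dot F_0=F_{\mu_0}\dot F_1,\qquad
\dot F_j(t)=\sum_k\big(\dot\pi_{jk}+\ii\pi_{jk}\ip t{\dot m_k}\big)e^{\ii\ip t{m_k}} .
\]
The sums $m_k+m_{k'}$, $k\le k'$, are distinct. Comparing the terms linear in $t$ at each of these frequencies yields
\[
(\pi_{1k}\pi_{0k'}-\pi_{0k}\pi_{1k'})(\dot m_{k'}-\dot m_k)=0 .
\]
Thus $\dot m_k=\dot m_{k'}$ whenever $\pi_{1k}/\pi_{0k}\ne\pi_{1k'}/\pi_{0k'}$. These ratios are not all equal, so every $\dot m_k$ equals $\dot m_1=0$. The divisibility argument of Step 1 then shows that $\dot\pi_0$ is a scalar multiple of $\pi_0$. Its entries sum to zero, so $\dot\pi_0=0$, and then $\dot\pi_1=0$. This contradicts the limit being nonzero. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let the covariates be uniform, and let all curves be real multiples of $\sqrt2\cos(\pi u)$, so that the response is a scalar $y$. Only $g_1$ will be nonzero. The means of $g_1$ and of the error are understood to be moved into the group functions. For large $M$, all models below satisfy (A1)--(A3). Let $\varphi$ be the standard normal density.

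(i) Subtracting $m_{k_i}$ leaves a Gaussian regression on $X_{i1}$. Take $h=(\log n/n)^{1/(2s+1)}$ and about $1/h$ alternatives, given by disjoint smooth bumps of width $h$, height $ch^s$ and integral zero. Their Kullback--Leibler divergences are at most $Cc^2\log n$, and Fano's inequality gives the claim \citep[Chapter 2]{t09}.

For the other parts, fix a smooth $b$ with $0\le b\le1$, $b(0)=1$ and support in $[-1,1]$, and put $b_h(\boldsymbol x)=b((x_1-1/2)/h)$. By Le Cam's two-point bound, it suffices to find two models whose regression functions are $c\rho_n$ apart and whose $n$-sample divergence is at most $1/2$.

(ii) Let $\omega>0$ be small and $w=\omega b_h(\boldsymbol x)$. In the first model $g=0$, and there are groups at $-1$ and $0$ with probabilities $w$ and $1-w$. The error is a standard normal variable plus $1+\omega$ times an independent Bernoulli$(\omega)$ variable. The conditional density of the response is
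\[
p_0(y)=w(1-\omega)\varphi(y+1)+(1-w)(1-\omega)\varphi(y)
+w\omega\,\varphi(y-\omega)+(1-w)\omega\,\varphi(y-1-\omega).
\]
Let $\bar p$ be the same expression with $\varphi(y-\omega)$ replaced by $\varphi(y)$. The second model has standard normal errors, groups at $-1$, $0$ and $1+\omega$ with the weights of $\bar p$, and $g=w\omega^2=\omega^3b_h$. Its conditional density is $p_1(y)=\bar p(y-g)$.

Where $w=0$ the two densities coincide. Elsewhere, Taylor's theorem shows that both equal $\bar p-g\varphi'$ up to a remainder bounded by $C\omega^4e^{C|y|}\varphi(y)$. For $p_1$ this uses that the two outer groups have weights at most $\omega$. Since $p_0\ge\varphi/2$, the conditional $\chi^2$ divergence is at most $C\omega^8$, and the $n$-sample Kullback--Leibler divergence is at most $Cnh\omega^8$. Take $h=n^{-3/(8s+3)}$ and $\omega^3=ch^s$ with $c$ small.

(iii) Put the groups at $k\omega$, $1\le k\le K$, and use standard normal errors. We compare $g=0$ with $g=\omega v$, where $v=b_h/2$. Where $v=0$, use the same weights in both models. Where $v>0$, the points $k$ and $k+v$ interlace. The divided difference on these $2K$ points has coefficients of alternating signs and annihilates the polynomials of degree at most $2K-2$. After normalization it gives probability weights on $\{k\}$ and on $\{k+v\}$ with equal moments up to order $2K-2$. Use these as the membership probabilities of the two models.

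By Taylor's theorem, the conditional densities differ by at most $C\omega^{2K-1}e^{C|y|}\varphi(y)$. Both are at least $ce^{-C|y|}\varphi(y)$. The $n$-sample divergence is thus at most $Cnh\omega^{4K-2}$. Take $h=n^{-1/\{(4K-2)s+1\}}$ and $\omega=ch^s$ with $c$ small. \qed

\end{document}
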